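\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*)}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\off}{\mathrm{off}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sQ}{\mathsf{Q}}
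\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Outlier eigenvalues and signal propagation in deep neural networks\\ with arbitrary Lipschitz activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wu and Fan described how spike eigenvalues and eigenvectors of the input data pass to the Conjugate Kernel (CK) of a deep random network of linear width. Their activations are smooth, centered, and have no second Hermite component, so that the network creates no outliers of its own. This excludes ReLU, even after centering. We remove these restrictions and allow Gaussian biases. For arbitrary non-constant Lipschitz activations, and at every fixed depth, we determine the location and multiplicity of every outlier of the CK and the alignment of its eigenspace with the input signal. The answer is an explicit recursion for a matrix-valued Stieltjes transform, and it reduces to a scalar recursion for balanced class labels. For the activations considered previously, we also show that the known formulas need no rate of decay for the inner products between inputs, and that the sharp tolerance for the input norms is $o(n^{-1/4})$.
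\end{abstract}

\section{Introduction}

The conjugate kernel (CK) of a neural network (NN) is the Gram matrix of the features in a hidden layer. When the weights are random and the widths are proportional to the sample size $n$, its empirical eigenvalue distribution has a deterministic limit \cite{PW,LLC,FW}. Low-dimensional structure such as class labels is invisible in this limit. It is carried by the outliers, the few eigenvalues that separate from the bulk, and by their eigenvectors.

Wang, Wu and Fan \cite[Theorem 3]{WWF} characterized these outliers at every depth. They assume that the inputs are orthonormal up to entrywise errors $o(n^{-1/3})$, that there are no biases, and that the activation $\sigma$ has two bounded derivatives and satisfies
\begin{equation}\label{eq:old}
\E\sigma(\zeta)=0,\qquad \E\sigma(\zeta)^2=1,\qquad b_\sigma:=\E[\zeta\sigma(\zeta)]\ne0,\qquad \E[(\zeta^2-1)\sigma(\zeta)]=0
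\end{equation}
for $\zeta\sim\cN(0,1)$. Every outlier then descends from a spike of the input. Two effects appear once \eqref{eq:old} is dropped.

\begin{itemize}[leftmargin=*]
\item \textbf{Outliers created by the network.} The last condition in \eqref{eq:old} fails for ReLU, GELU and softplus, however they are shifted and scaled. A single layer can then produce outliers from pure noise \cite{BP,CWKM}. One source is the fluctuation of the feature norms, which in a deep network depends on the same weights as the kernel.
\begin{center}\emph{Which outliers does each layer create, and what happens to them in later layers?}\end{center}
\item \textbf{Non-centered features.} If $\E\sigma(\zeta)\neq0$, or if there are biases, the hidden features are far from orthogonal. The CK has an eigenvalue of order $n$, and the concentration of quadratic forms used in \cite{WWF} is lost.
\begin{center}\emph{How does the signal propagate through an ordinary ReLU network?}\end{center}
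\end{itemize}

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{All outliers of deep random NNs.} Theorem \ref{thm:main} gives the outlier locations, multiplicities and eigenspace alignments at each layer, for arbitrary non-constant Lipschitz activations and Gaussian biases. It covers repeated outliers and outliers in gaps of the bulk. It applies in particular to signal-plus-noise inputs, for which Corollary \ref{cor:gmm} gives a scalar formula for the alignment with balanced labels.
\item \textbf{Sharp orthogonality for the known formulas.} Theorem \ref{thm:sharp} shows that under \eqref{eq:old}, the conclusions of \cite[Theorems 2 and 3]{WWF} hold for Lipschitz $\sigma$, inner products $o(1)$, and norms $1+o(n^{-1/4})$. The last rate cannot be relaxed to $O(n^{-1/4})$.
\item \textbf{Nonlinear spiked models with row-dependent covariance.} Both results follow from Theorem \ref{thm:general}. It counts the outliers of a sample covariance matrix whose rows have different covariances, and it evaluates the resolvent on vectors that depend on those rows.
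\end{itemize}
As in \cite[Theorem 3]{WWF}, the weights are Gaussian, the depth is fixed, and the results are first-order limits. We do not study trained weights.

\subsection{Related Works}

\paragraph{Outliers of nonlinear random matrices.} For one layer with i.i.d.\ data and a centered analytic activation, Benigni and P\'ech\'e \cite{BP} found that the second Hermite coefficient can produce an outlier. Cranston, Wang, Kemp and Mahoney \cite{CWKM} analyzed these outliers and their eigenvectors together with the signal outliers, for one layer, XOR mixture data and a centered activation with three bounded derivatives. They also treat diverging signal strength, spiked weights and quadratic sample size, which we do not. For deep networks of infinite width, low-rank terms involving the input norms appear in \cite{Gu}, and the resulting outliers are studied in \cite{LHY}. We know of no earlier description of the outliers beyond the first layer, at linear width, without \eqref{eq:old}.

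\paragraph{Bulk spectra of NNs.} The layer-by-layer analysis of nearly orthogonal features is due to Fan and Wang \cite{FW}, and the Hermite linearization of the feature covariance in operator norm follows \cite{WZ,WWF}. The bulk for one layer with a random bias was computed in \cite{ALP,PS}. We use the view of \cite{ALP} that a bias turns a layer into a mixture of nonlinearities, and apply it also to the mean of the preceding layer.

\paragraph{Sample covariance matrices.} Classical results on spiked models include \cite{BBP,BY,BGN}. Nonlinear models with a common row covariance are treated in \cite{WWF}, and anisotropic local laws for them are proved in \cite{FMPW,MM}. Absence of outliers in linear models with distinct covariances is studied in \cite{ZZXS}. We use the observation of Bai and Silverstein \cite{BS} that an $O(1)$ bound on the error in the trace of the resolvent can exclude stray eigenvalues, along with strong asymptotic freeness \cite{HT,Male,FSW}.

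\section{Results for neural network models}\label{sec:results}

\subsection{Propagation of outliers through multi-layer neural networks}

Let $X_0\in\R^{d_0\times n}$ be the input, let $\one$ be the all-ones vector, and define
\begin{equation}\label{eq:NN}
X_\ell=\frac1{\sqrt{d_\ell}}\,\sigma_\ell\big(W_\ell X_{\ell-1}+\mathbf b_\ell\one^\top\big)\in\R^{d_\ell\times n}\quad(1\le\ell\le L),
\qquad K_\ell=X_\ell^\top X_\ell .
\end{equation}

\begin{assumption}\label{as:NN}
The depth $L$ is fixed and $n/d_\ell\to\gamma_\ell\in(0,\infty)$ for $1\le \ell\le L$. Each $\sigma_\ell:\R\to\R$ is Lipschitz and non-constant. The entries of $W_\ell$ are $\cN(0,1)$ and those of $\mathbf b_\ell$ are $\cN(0,\beta_\ell^2)$, where $\beta_\ell\ge0$. All these entries are independent of each other and of the input.
\end{assumption}

For vectors and matrices, $o(1)$ refers to the Euclidean and operator norms. We write $H_\off$ for $H$ with its diagonal set to zero, $\odot$ for the entrywise product, and $\|H\|_{\max}$ for the largest absolute entry. We follow the spectrum through finitely many test vectors.

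\begin{definition}\label{def:obs}
Let $H\in\R^{n\times n}$ be symmetric, and let $U$ have $n$ rows and a fixed number of columns, with $\|H\|,\|U\|=O(1)$. The pair $(H,U)$ has \textbf{limit} $(\mu,M)$ if the empirical eigenvalue distribution of $H$ converges weakly to $\mu$ and
\[
U^\top(H-z)^{-1}U\to M(z)=\int\frac{\Lambda(d\lambda)}{\lambda-z}\qquad\text{for all }z\in\C^+ .
\]
Here $\Lambda$ is a positive semidefinite matrix-valued measure. The pair is \textbf{observable} if, for every real $x\notin\supp\mu$,
\begin{equation}\label{eq:obs}
\liminf_{n\to\infty}\lambda_{\min}\big((H-x)^2+UU^\top\big)>0 .
\end{equation}
\end{definition}

Condition \eqref{eq:obs} is an asymptotic form of the Hautus test from control theory. It says that no outlier eigenvector is nearly orthogonal to $U$. For example, it holds when $H$ has a fixed number of spikes and their eigenvectors are among the columns of $U$.

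\begin{definition}\label{def:adm}
A sequence of matrices $K\in\R^{n\times n}$ is \textbf{admissible} with \textbf{profile} $\cP=(c,q,\mu,M,\sd,\sh,\sQ)$ if
\[
K=c_n(\one+\delta)(\one+\delta)^\top+H,\qquad H\succeq0,\qquad (H_{\alpha\alpha})_{\alpha\le n}=q_n\one+h,
\]
for scalars $c_n,q_n$ and vectors $\delta,h\in\R^n$ such that the following hold.
\begin{enumerate}
\item $c_n\to c\ge0$ and $q_n\to q>0$. If $c=0$, then $c_n=0$, $q_n=q$ and $\delta=0$.
\item $\|H_\off\|_{\max}\to0$ and $(\|\delta\|_\infty+\|h\|_\infty)\log n\to0$.
\item For some test matrix $U$ with first column $\one/\sqrt n$, the pair $(H,U)$ is observable with limit $(\mu,M)$, and
\[
\delta=U\sd+o(1),\qquad h=U\sh+o(1),\qquad H_\off^{\odot2}=U\sQ U^\top+o(1).
\]
The vectors $\sd,\sh$ and the symmetric matrix $\sQ$ do not depend on $n$.
\end{enumerate}
\end{definition}

Some information on $h$ and $H_\off^{\odot2}$ is needed, because without \eqref{eq:old} both enter the next kernel at order one. Corollary \ref{cor:gmm} verifies admissibility for signal-plus-noise data.

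\paragraph{The layer map.} We now define the profile $\cP^+$ that a layer with parameters $(\sigma,\beta,\gamma)$ produces from $\cP$. For a matrix $\Theta$, write
\[
M\langle\Theta\rangle=M(I+\Theta M)^{-1}.
\]

\emph{Step 1 (bias).} If $\beta>0$, replace $(c,\sd,M)$ by
\[
\Big(c+\beta^2,\ \ \frac{c}{c+\beta^2}\,\sd,\ \ M\Big\langle\frac{c\beta^2}{c+\beta^2}\,\sd\sd^\top\Big\rangle\Big),
\]
and update $\Lambda$ accordingly.

\emph{Step 2 (activation).} Let $m(s;t)$ and $V(s;t)$ be the mean and variance of $\sigma$ under $\cN(s,t)$. They are smooth for $t>0$. We omit $t$ when $t=q$, and write $m',m'',V'$ for derivatives in $s$. Let $s\sim\cN(0,c)$ and $\zeta\sim\cN(0,q)$ be independent, and set
\[
c^+=\E\,m(s)^2,\qquad q^+=\E\,V(s),\qquad w_1=s\,m'(s),\qquad w_2=\tfrac12m''(s),\qquad w_3=m(s)/c^+,
\]
with $w_3=0$ if $c^+=0$. Put $F_0=\sigma(s+\zeta)-m(s)$, $F_j=w_jF_0$ for $j=1,2,3$, and $F_4=F_0^2-V(s)$. For $0\le j,k\le4$, define
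\begin{equation}\label{eq:AB}
A_{jk}(s)=\frac{\E_\zeta[\zeta F_j]\,\E_\zeta[\zeta F_k]}{q^2},\qquad
B_{jk}(s)=\E_\zeta[F_jF_k]-qA_{jk}(s),\qquad D_{00}(s)=\tfrac12m''(s)^2 .
\end{equation}
In particular, $A_{00}=(m')^2$ and $B_{00}=V-q(m')^2\ge0$.

\emph{Step 3 (sampling).} Consider the equations
\begin{equation}\label{eq:fp}
\begin{gathered}
T_{jk}(s,z)=A_{jk}(s)\psi_1(z)+B_{jk}(s)\psi_0(z),\qquad \kappa(s,z)=\frac1{1+T_{00}(s,z)},\\
a(z)=\E[\kappa A_{00}],\qquad b(z)=\E[\kappa B_{00}],\qquad \chi(z)=\E[\kappa D_{00}],\\
\Pi(\lambda,z)=\frac1{a(z)\lambda+b(z)-z},\qquad \psi_j(z)=\gamma\int\lambda^j\,\Pi(\lambda,z)\,\mu(d\lambda)\quad(j=0,1).
\end{gathered}
\end{equation}
We show in Appendix \ref{app:res} that they have a unique solution in which $\psi_0,\psi_1$ are Stieltjes transforms of finite measures on $[0,\infty)$. Let $\mu^+$ be the probability measure with Stieltjes transform $\psi_0/\gamma$, and define
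\begin{equation}\label{eq:sharp}
M^\circ=\int\Pi(\lambda,\cdot)\,\Lambda(d\lambda),\qquad
\Xi=\Big(\E\big[T_{jk}-\kappa\,T_{j0}T_{0k}\big]\Big)_{j,k\ge1},\qquad
M^\sharp=\begin{pmatrix}M^\circ\langle\chi\sQ\rangle&0\\0&\Xi\end{pmatrix}.
\end{equation}

\emph{Step 4 (low-rank terms).} Let $\se_1,\dots,\se_4$ be the basis vectors of the four new coordinates, and let $\se_0$ be the first basis vector, which corresponds to $\one/\sqrt n$. Pad $\sd,\sh,\sQ$ with zeros, write $\mathsf p_1=\sd$ and $\mathsf p_2=\sh$, and set
\begin{equation}\label{eq:map}
\begin{aligned}
\sd^+&=\se_3+\E[w_1w_3]\,\sd+\E[w_2w_3]\,\sh,\\
\sh^+&=\se_4+\E[sV'(s)]\,\sd+\E[\partial_tV(s;q)]\,\sh,\\
\sQ^+&=\big(\E[m'(s)^2]\big)^2\,\sQ+\gamma\,\E[V(s)^2]\,\se_0\se_0^\top,\\
\Theta&=\sum_{j=1}^2\big(\se_j\mathsf p_j^\top+\mathsf p_j\se_j^\top\big)+\sum_{j,k=1}^2\E[w_jw_k]\,\mathsf p_j\mathsf p_k^\top-c^+\sd^+(\sd^+)^\top,\qquad
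M^+=M^\sharp\langle\Theta\rangle .
\end{aligned}
\end{equation}

Given $\cP_0$, let $\cP_\ell$ be the image of $\cP_{\ell-1}$ under this map with parameters $(\sigma_\ell,\beta_\ell,\gamma_\ell)$. Finally, put
\[
\widehat M_\ell=M_\ell-\one\{c_\ell>0\}\,\frac{M_\ell\,\se_0\se_0^\top M_\ell}{\se_0^\top M_\ell\,\se_0}.
\]
We write $\ord_x$ for the order of vanishing at $x$, which is $-1$ at a simple pole. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:NN} holds. Suppose $K_0$ is almost surely admissible with a deterministic profile $\cP_0$, with its decomposition and test matrix $U_0$ independent of the weights and biases. Then almost surely, each $K_\ell$ is admissible with profile $\cP_\ell$, and its test matrix $U_\ell$ is obtained by appending four columns to $U_{\ell-1}$. Moreover:
\begin{enumerate}
\item The empirical eigenvalue distribution of $K_\ell$ converges weakly to $\mu_\ell$. If $c_\ell>0$, then $\lambda_{\max}(K_\ell)/n\to c_\ell$ and the other eigenvalues stay bounded. If $c_\ell=0$, all eigenvalues stay bounded.
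\item $M_\ell$ is meromorphic on $\C\setminus\supp\mu_\ell$. For each real $x\notin\supp\mu_\ell$, each sufficiently small $\eps>0$ and all large $n$, the number of eigenvalues of $K_\ell$ in $(x-\eps,x+\eps)$ is exactly
\[
\rank\big(\Res_xM_\ell\big)+\one\{c_\ell>0\}\,\ord_x\big(\se_0^\top M_\ell\,\se_0\big).
\]
\item The spectral projector $P_{\ell,x}$ of these eigenvalues satisfies $U_\ell^\top P_{\ell,x}U_\ell\to-\Res_x\widehat M_\ell$.
\end{enumerate}
\end{theorem}

The count in (b) vanishes outside a discrete set, so the theorem also excludes all other outliers. The upper left block in (c) gives the alignments with the input vectors $U_0$.

\subsection{Propagation of signal}

Let $a_\ell,b_\ell$ be the functions in \eqref{eq:fp} at layer $\ell$. They are analytic outside $\supp\mu_\ell$ (Lemma \ref{lem:supp}), and they do not involve $M,\sd,\sh,\sQ$. Call a real sequence $(x_0,\dots,x_\ell)$ a \emph{path} if
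\begin{equation}\label{eq:path}
x_k\notin\supp\mu_k\quad\text{and}\quad x_k=a_k(x_k)\,x_{k-1}+b_k(x_k)\qquad\text{for }k=1,\dots,\ell .
\end{equation}
By Lemma \ref{lem:supp}, a path is determined by its endpoint. Along a path, set
\[
\varphi_k=\frac1{1-a_k'(x_k)\,x_{k-1}-b_k'(x_k)} .
\]

\begin{corollary}\label{cor:gmm}
Suppose Assumption \ref{as:NN} holds, $n/d_0\to\gamma_0\in(0,\infty)$, and
\begin{equation}\label{eq:gmm}
X_0=\sum_{j=1}^r\theta_j\,p_jy_j^\top+Z .
\end{equation}
Here $r\geq0$ and $\theta_j>0$ are fixed, $Z$ has i.i.d.\ $\cN(0,1/d_0)$ entries, and $\{p_j\}$ and $\{y_j\}$ are deterministic orthonormal families. Suppose that $\|y_j\|_\infty^2\log n\to0$ and that $\one^\top y_j/\sqrt n$ converges, for each $j$.
\begin{enumerate}
\item Theorem \ref{thm:main} applies, with the profile \eqref{eq:P0} and with $y_1,\dots,y_r$ among the columns of $U_0$.
\item Suppose $\one^\top y_j/\sqrt n\to0$, and let $x\notin\supp\mu_\ell$. If $\theta_j>\gamma_0^{1/4}$ and $x$ is the endpoint of a path from $x_0=(1+\theta_j^2)(\gamma_0+\theta_j^2)/\theta_j^2$, then almost surely
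\[
\|P_{\ell,x}\,y_j\|^2\to\frac{\theta_j^4-\gamma_0}{\theta_j^2(\theta_j^2+\gamma_0)}\prod_{k=1}^\ell\varphi_k>0 .
\]
Otherwise, $\|P_{\ell,x}\,y_j\|\to0$ almost surely.
\end{enumerate}
\end{corollary}

The outliers created by the network can come to dominate the spectrum, even when the activation is centered and the network is wide.

\begin{corollary}\label{cor:relu}
In Corollary \ref{cor:gmm}, let every layer have $\beta_\ell=0$, $\gamma_\ell=\gamma\le1/50$, and the centered ReLU activation $\sigma(t)\propto\max(t,0)-(2\pi)^{-1/2}$, scaled so that $\E\sigma(\zeta)^2=1$ for $\zeta\sim\cN(0,1)$. Then $\supp\mu_\ell$ is bounded uniformly in $\ell$, whereas almost surely
\[
\liminf_{n\to\infty}\lambda_{\max}(K_{\ell+1})\ge\frac{\gamma\,\Var(\sigma(\zeta)^2)}{4(\pi-1)}\cdot\ell .
\]
\end{corollary}

We finally return to \eqref{eq:old}, where admissibility is not needed. With $c=0$ and $q=1$, the equations \eqref{eq:fp} give the deformed Marchenko--Pastur law $\mu_\ell=\rho^{\rm MP}_{\gamma_\ell}\boxtimes\nu_{\ell-1}$, where $\nu_{\ell-1}$ is the image of $\mu_{\ell-1}$ under $\lambda\mapsto b_\sigma^2\lambda+1-b_\sigma^2$. Let
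\[
z_k(t)=-\frac1t+\gamma_k\int\frac{\lambda}{1+\lambda t}\,\nu_{k-1}(d\lambda),\qquad t_k=-\frac1{b_\sigma^2x_{k-1}+1-b_\sigma^2}.
\]
We check in Appendix \ref{app:sharp} that a path ending at a positive $x_{k-1}\notin\supp\mu_{k-1}$ extends to layer $k$ if and only if $z_k'(t_k)>0$, and that in this case
\begin{equation}\label{eq:WWF}
x_k=z_k(t_k)>0,\qquad \varphi_k=-\frac{t_k\,z_k'(t_k)}{z_k(t_k)} .
\end{equation}
This is the recursion of \cite{WWF}, so the next theorem contains \cite[Theorems 2 and 3]{WWF}.

\begin{theorem}\label{thm:sharp}
Suppose Assumption \ref{as:NN} holds with $\beta_\ell=0$ and with $\sigma_\ell=\sigma$ satisfying \eqref{eq:old}. Let $\mu_0$ be compactly supported, and let $\lambda_1,\dots,\lambda_r>0$ be distinct points outside $\supp\mu_0$. Suppose that almost surely:
\begin{enumerate}[label=(\roman*)]
\item The empirical eigenvalue distribution of $K_0$ converges to $\mu_0$. There are $r$ eigenvalues, with unit eigenvectors $v_1,\dots,v_r$, that converge to $\lambda_1,\dots,\lambda_r$. The others eventually lie in any fixed neighborhood of $\supp\mu_0$.
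\item $\|K_0-I\|_{\max}\to0$, and either $\sigma$ is odd or $\sum_\alpha((K_0)_{\alpha\alpha}-1)^4\to0$.
\end{enumerate}
Then almost surely the empirical eigenvalue distribution of $K_\ell$ converges to $\mu_\ell$. For small $\eps>0$ and large $n$, the eigenvalues of $K_\ell$ outside $\supp\mu_\ell+(-\eps,\eps)$ are in bijection with the paths $(x_0,\dots,x_\ell)$ that start in $\{\lambda_1,\dots,\lambda_r\}$, and they converge to the endpoints $x_\ell$. Let $\widehat v$ be the unit eigenvector belonging to the path from $\lambda_i$, and let $u$ be a unit vector such that $(X_0,u)$ is independent of the weights. Then
\[
|\widehat v^\top u|^2-|v_i^\top u|^2\prod_{k=1}^\ell\varphi_k\to0\quad\text{a.s.}
\]
If $\E[(\zeta^4-6\zeta^2+3)\sigma(\zeta)]\ne0$, the conclusion fails for $K_0=(1+\theta n^{-1/4})I$ with $\theta$ a large constant.
\end{theorem}

\section{Analysis of a nonlinear spiked model with row-dependent covariance}\label{sec:general}

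In a layer with admissible input, the rank-one part of the input kernel acts on neuron $i$ through a single Gaussian variable $s_i$. Conditioning on these variables and centering the rows leads to the following model.

\begin{assumption}\label{as:G}
Let $n/N\to\gamma\in(0,\infty)$. The deterministic pair $(H,U)$ has limit $(\mu,M)$, with $H\succeq0$. Let $Q=U\sQ U^\top$ for a fixed symmetric matrix $\sQ$, and let $p\geq 0$ be fixed.
\begin{enumerate}
\item The deterministic labels $s_1,\dots,s_N$ lie in the support of a possibly degenerate Gaussian vector $s$ of fixed dimension, and $\max_i|s_i|\le\log n$. Their empirical distribution converges to the law of $s$, together with all moments.
\item There are independent standard Gaussian vectors $\omega_1,\dots,\omega_N$ such that $f_i^0,\dots,f_i^p\in\R^n$ are centered functions of $\omega_i$. The function $g_i:=f_i^0$ is $C$-Lipschitz, and the others are $(\log n)^C$-Lipschitz.
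\item There are continuous functions $A_{jk},B_{jk},D_{jk}$ of polynomial growth, with $A_{00},B_{00},D_{00}$ bounded and nonnegative, and a sequence $\eps_n\to0$, such that
\[
\big\|\E[f_i^j(f_i^k)^\top]-A_{jk}(s_i)H-B_{jk}(s_i)I-D_{jk}(s_i)Q\big\|\le\eps_n(1+|s_i|)^2 .
\]
For $j=k=0$, the left side is at most $\eps_n$.
\end{enumerate}
\end{assumption}

Define $a,b,\chi,\mu^+,M^\sharp$ by \eqref{eq:fp} and \eqref{eq:sharp} with these functions, and set
\[
G=\frac1{\sqrt N}[g_1,\dots,g_N]^\top,\qquad \xi_j=\frac1N\sum_{i=1}^Nf_i^j,\qquad
\cH(z)=a(z)H+(b(z)-z)I+\chi(z)Q .
\]

\begin{theorem}\label{thm:general}
Suppose Assumption \ref{as:G} holds.
\begin{enumerate}
\item Almost surely, $(G^\top G,[U,\xi_1,\dots,\xi_p])$ has limit $(\mu^+,M^\sharp)$.
\item Let $x\in\R\setminus\supp\mu^+$, and let $u\in\R^n$ be deterministic and bounded. Almost surely, any unit vectors $v$ with $(G^\top G-x)v\to0$ along a subsequence satisfy $v^\top\cH(x)u\to0$ along that subsequence.
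\item If $(H,U)$ is observable, then $(G^\top G,U)$ is almost surely observable.
\end{enumerate}
\end{theorem}

\paragraph{Proof ideas.} Parts (a) and (b) need the resolvent only at fixed non-real arguments, and follow from leave-one-out expansions. Part (c) requires an exact count of eigenvalues. For Gaussian rows, we couple $G$ to a model without spikes, whose spectrum is controlled by strong asymptotic freeness. We then exchange the rows one at a time. This changes the expected smoothed eigenvalue count in a window of width $\eps$ outside the bulk by $O(\eps)$. Counts are integers and eigenvalues concentrate, so this is enough.

In the network, the vectors $\xi_1,\xi_2,\xi_3$ describe the interaction of $G$ with the conditional mean of the features, and $\xi_4$ is the new fluctuation of the feature norms. The bounded part of the next kernel is a finite-rank perturbation of $G^\top G$ within the span of $U$ and these vectors. Such a perturbation preserves observability. A matrix martingale estimate shows that the entrywise square of the off-diagonal part is again close to a matrix of finite rank, which closes the induction.

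\begin{thebibliography}{CWKM26}
\small
\bibitem[ALP22]{ALP} B. Adlam, J. Levinson, and J. Pennington. A random matrix perspective on mixtures of nonlinearities in high dimensions. \emph{AISTATS}, 2022.
\bibitem[BBP05]{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem[BGN12]{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.
\bibitem[BP22]{BP} L. Benigni and S. P\'ech\'e. Largest eigenvalues of the conjugate kernel of single-layered neural networks. arXiv:2201.04753.
\bibitem[BS98]{BS} Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 26, 1998.
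\bibitem[BY12]{BY} Z. D. Bai and J. Yao. On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.} 106, 2012.
\bibitem[CWKM26]{CWKM} C. Cranston, Z. Wang, T. Kemp, and M. W. Mahoney. Eigen-spike emergence and quadratic equivalents for conjugate kernels on nonlinearly separable data. arXiv:2605.29669.
\bibitem[FMPW26]{FMPW} Z. Fan, R. Ma, E. Paquette, and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\bibitem[FSW21]{FSW} Z. Fan, Y. Sun, and Z. Wang. Principal components in linear mixed models with general bulk. \emph{Ann. Statist.} 49, 2021. arXiv:1903.09592.
\bibitem[FW20]{FW} Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. \emph{NeurIPS}, 2020.
\bibitem[GDZ$^+$22]{Gu} L. Gu, Y. Du, Y. Zhang, D. Xie, S. Pu, R. Qiu, and Z. Liao. ``Lossless'' compression of deep neural networks: a high-dimensional neural tangent kernel approach. \emph{NeurIPS}, 2022.
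\bibitem[HT05]{HT} U. Haagerup and S. Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} 162, 2005.
\bibitem[LHY25]{LHY} X. Li, X. Han, and Q. Yang. Eigen analysis of conjugate kernel and neural tangent kernel. \emph{ICML}, 2025.
\bibitem[LLC18]{LLC} C. Louart, Z. Liao, and R. Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem[Mal12]{Male} C. Male. The norm of polynomials in large random and deterministic matrices. \emph{Probab. Theory Related Fields} 154, 2012.
\bibitem[MM26]{MM} R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\bibitem[Pis86]{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem[PS21]{PS} V. Piccolo and D. Schr\"oder. Analysis of one-hidden-layer neural networks via the resolvent method. arXiv:2105.05115.
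\bibitem[PW17]{PW} J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. \emph{NeurIPS}, 2017.
\bibitem[RX16]{RX} \'E. Ricard and Q. Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.} 44, 2016.
\bibitem[SC95]{SC} J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
\bibitem[WWF24]{WWF} Z. Wang, D. Wu, and Z. Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. arXiv:2402.10127.
\bibitem[WZ24]{WZ} Z. Wang and Y. Zhu. Deformed semicircle law and concentration of nonlinear random matrices for ultra-wide neural networks. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem[ZZXS25]{ZZXS} Z. Zhuang, X. Zhang, D. Xu, and S. Song. No eigenvalues outside the limiting support of generally correlated and noncentral sample covariance matrices. arXiv:2507.03356.
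\end{thebibliography}

\appendix

\subsection*{Organization of the Appendices}
\begin{itemize}[leftmargin=*]
\item Appendix \ref{app:back} collects the external results that we use and two facts about observable pairs.
\item Appendix \ref{app:res} proves Theorem \ref{thm:general}(a,b), and Appendix \ref{app:spike} proves Theorem \ref{thm:general}(c).
\item Appendix \ref{app:NN} proves the results of Section \ref{sec:results}.
\end{itemize}

\section{Notations and background}\label{app:back}

\subsection{Concentration and strong convergence}

We write $X\prec t$, or $X=O_\prec(t)$, if $\|X\|_{L^k}\le C_{k,\eps}n^\eps t$ for all $k\ge1$ and $\eps>0$, uniformly in any indices. Such bounds can be multiplied, and they imply $\P(|X|>n^\eps t)\le n^{-D}$ for any $\eps,D>0$ and all large $n$.

The conclusions of Theorem \ref{thm:general}, and the entrywise estimates below, are deduced by Borel--Cantelli from countably many bounds $\P(\mathcal E_n^c)\le n^{-2}$ for large $n$, where $\mathcal E_n$ is an event of the $n$-th model. It is enough that such bounds hold, almost surely for large $n$, for conditional probabilities given some $\mathcal F_n$. Indeed, $\P(\mathcal E_n^c\cap\{\P(\mathcal E_n^c\mid\mathcal F_n)\le n^{-2}\})\le n^{-2}$. We may therefore treat earlier layers as deterministic.

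For a locally Lipschitz function $F$ of a standard Gaussian vector, we have \cite{Pis}
\begin{equation}\label{eq:poinc}
\Var F\le\E\|\nabla F\|^2,\qquad \|F-\E F\|_{L^k}\le C_k\big\|\,\|\nabla F\|\,\big\|_{L^k}.
\end{equation}
If $F$ is real and $\rho$-Lipschitz, then $\P(|F-\E F|>t)\le2e^{-t^2/(2\rho^2)}$. We record two consequences.

First, let $f,\tilde f\in\R^n$ be centered functions of the same Gaussian vector, with Lipschitz constants $\rho,\tilde\rho$, and let $S$ be a deterministic matrix. By \eqref{eq:poinc}, $\|\E ff^\top\|\le\rho^2$, and $\|Sf\|$ has $L^k$ norm at most $C_k\rho\|S\|_F$. The gradient of $f^\top S\tilde f$ has norm at most $\rho\|S\tilde f\|+\tilde\rho\|S^\top f\|$. Hence
\begin{equation}\label{eq:HW}
\big\|f^\top S\tilde f-\E f^\top S\tilde f\big\|_{L^k}\le C_k\,\rho\tilde\rho\,\|S\|_F .
\end{equation}
Second, let $G$ have independent centered rows $g_i^\top/\sqrt N$ with $g_i$ $\rho$-Lipschitz, and let $n\asymp N$. Then $G$ is $\rho/\sqrt N$-Lipschitz in Frobenius norm. A net argument applied to the centered variables $u^\top Gv$ gives
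\begin{equation}\label{eq:norm}
\P(\|G\|>C\rho)\le2e^{-N},\qquad\|G\|\prec\rho .
\end{equation}

For matrix martingale differences $\Delta_i$ and the Schatten norm $\|\cdot\|_{S_k}$ with $k\ge2$, we have \cite{RX}
\begin{equation}\label{eq:mart}
\Big(\E\Big\|\sum_i\Delta_i\Big\|_{S_k}^k\Big)^{2/k}\le(k-1)\sum_i\big(\E\|\Delta_i\|_{S_k}^k\big)^{2/k}.
\end{equation}

A finite family of matrices \emph{converges strongly} if the normalized trace and the norm of each polynomial in it converge to those of the same polynomial in a fixed family from a $C^*$-algebra with a faithful trace.

\begin{proposition}[{\cite[Section 4.2]{FSW}}]\label{prop:strong}
Finitely many independent normalized GOE matrices, together with a strongly convergent family of deterministic matrices, almost surely converge strongly. In particular, the spectrum of any self-adjoint polynomial in these matrices eventually lies in any fixed neighborhood of the support of its limit eigenvalue distribution.
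\end{proposition}

\subsection{Observable pairs}

\begin{lemma}\label{lem:count}
Let $(H,U)$ have limit $(\mu,M)$, let $x\in\R$, and put $k=\rank\Lambda(\{x\})$. Let $P_\eps$ be the spectral projector of $H$ for $I_\eps=(x-\eps,x+\eps)$. Then \eqref{eq:obs} holds at $x$ if and only if, for some $\eps>0$, $\rank P_\eps\le k$ for all large $n$.

For such an $\eps$, the interval $I_\eps$ eventually contains exactly $k$ eigenvalues, and they converge to $x$. Moreover, $\Lambda(I_\eps\setminus\{x\})=0$ and $U^\top P_\eps U\to\Lambda(\{x\})$.
\end{lemma}

\begin{proof}
Convergence of Stieltjes transforms gives $U^\top P_\eps U\to\Lambda(I_\eps)\succeq\Lambda(\{x\})$ whenever $x\pm\eps$ are not atoms of $\Lambda$. Hence, for every $\eps>0$, we have $\rank P_\eps\ge k$ for large $n$.

Suppose the limit inferior in \eqref{eq:obs} exceeds $2\eps_0^2$. For $\eps\le\eps_0$ and large $n$, we have $\|U^\top v\|\ge\eps_0\|v\|$ on the range of $P_\eps$. So $U^\top P_\eps U$ has $\rank P_\eps$ eigenvalues that are at least $\eps_0^2$. Choose $\eps$ such that $x\pm\eps$ are not atoms and $\|\Lambda(I_\eps)-\Lambda(\{x\})\|<\eps_0^2$. Then $\rank P_\eps\le k$ for large $n$.

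Conversely, suppose that $\rank P_\eps\le k$ for large $n$. Every smaller window eventually contains at least $k$ eigenvalues. So there are exactly $k$ in $I_\eps$, and they converge to $x$. The two claims about $\Lambda$ follow. Since $U^\top P_\eps U$ converges to a matrix of rank $k=\rank P_\eps$, the map $U^\top$ is bounded below on the range of $P_\eps$. Unit vectors with $(H-x)v\to0$ satisfy $v-P_\eps v\to0$, so they cannot also satisfy $U^\top v\to0$. This is \eqref{eq:obs}.
\end{proof}

By compactness, an observable pair has a bounded number of eigenvalues outside any fixed neighborhood of $\supp\mu$.

\begin{lemma}\label{lem:pert}
Let $(H,U)$ have limit $(\mu,M)$, and let $\tilde H=H+U\Theta U^\top+o(1)$ be symmetric, with $\Theta$ fixed, real and symmetric. Then $(\tilde H,U)$ has limit $(\mu,M\langle\Theta\rangle)$. It is observable if $(H,U)$ is.
\end{lemma}

\begin{proof}
The $o(1)$ term affects none of the claims, and a perturbation of bounded rank does not change $\mu$. Put $M_n=U^\top(H-z)^{-1}U$, and define $\tilde M_n$ likewise. The resolvent identity gives
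\begin{equation}\label{eq:wood}
\tilde M_n(I+\Theta M_n)=M_n,\qquad (I-\Theta\tilde M_n)(I+\Theta M_n)=I .
\end{equation}
As $\tilde M_n$ is bounded, $I+\Theta M$ is invertible and $\tilde M_n\to M\langle\Theta\rangle$. Finally, if unit vectors satisfy $U^\top v\to0$ and $(\tilde H-x)v\to0$, then $(H-x)v\to0$.
\end{proof}

\section{Analysis of the resolvent}\label{app:res}

Assumption \ref{as:G} is in force in this appendix and the next. Write $\Sigma_i=\E g_ig_i^\top$ and $R(z)=(G^\top G-z)^{-1}$. If $T$ is the Stieltjes transform of a finite measure on $[0,\infty)$ and $\eta=\Im z>0$, then $\Im T\ge0$ and $\Im(zT)\ge0$. Hence
\begin{equation}\label{eq:denom}
\Im\frac1{1+T(z)}\le0,\qquad \Im\big(z(1+T(z))\big)\ge\eta,\qquad\Big|\frac1{1+T(z)}\Big|\le\frac{|z|}\eta .
\end{equation}

\subsection{Deterministic equivalents}

\begin{lemma}\label{lem:DE}
The equations \eqref{eq:fp} have a unique solution in the stated class, and $\mu^+$ is a compactly supported probability measure. For fixed $z\in\C^+$, we have $\|\cH(z)^{-1}\|\le2/\Im z$ for large $n$. For deterministic bounded vectors $u,u'$ and $1\le j,k\le p$, almost surely
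\begin{gather*}
N^{-1}\Tr R\to\psi_0,\qquad N^{-1}\Tr HR\to\psi_1,\qquad u^\top\big(R-\cH(z)^{-1}\big)u'\to0,\\
\xi_j^\top Ru\to0,\qquad \xi_j^\top R\,\xi_k\to\Xi_{jk},\qquad \|\xi_j\|=O(1).
\end{gather*}
\end{lemma}

Applying this on a countable dense set of $z$, together with \eqref{eq:norm}, proves Theorem \ref{thm:general}(a).

\begin{proof}
\emph{Uniqueness.} At $z=i\eta$, any solution has $\Re\psi_j\ge0$, so $|\kappa|\le1$. Also $|\Pi|\le1/\eta$ by \eqref{eq:denom}. Two solutions therefore satisfy $\|\psi-\tilde\psi\|\le C\eta^{-2}\|\psi-\tilde\psi\|$ at $i\eta$. They agree for large $\eta$, and hence everywhere.

\emph{Concentration.} Fix $z$, with $\eta=\Im z$. The vector $\xi_j$ is $(\log n)^CN^{-1/2}$-Lipschitz in $(\omega_1,\dots,\omega_N)$, and $\E\|\xi_j\|^2=N^{-2}\sum_i\E\|f_i^j\|^2=O(1)$ by Assumption \ref{as:G}(a,c). So $\|\xi_j\|\prec1$, and $\|\xi_j\|=O(1)$ almost surely. Differentiating the resolvent gives $\|dR\|\le2\eta^{-2}\|G\|\|dG\|$. By \eqref{eq:poinc} and \eqref{eq:norm}, each of
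\[
u^\top Ru',\qquad \xi_j^\top Ru,\qquad \xi_j^\top R\,\xi_k,\qquad N^{-1}\Tr SR\quad(S\text{ deterministic},\ \|S\|\prec1)
\]
is within $O_\prec(N^{-1/2})$ of its mean. It remains to compute the means.

\emph{The mean of $R$.} Let $R_i$ be the resolvent with row $i$ removed. Put
\[
\tau_i^{jk}=N^{-1}\Tr\big(\E[f_i^j(f_i^k)^\top]\,\E R\big),\qquad \kappa_i=(1+\tau_i^{00})^{-1}.
\]
The matrix $R-R_i$ has rank at most one and norm at most $2/\eta$. So \eqref{eq:HW}, the preceding paragraph and \eqref{eq:denom} give
\begin{equation}\label{eq:quad}
N^{-1}(f_i^j)^\top R_if_i^k=\tau_i^{jk}+O_\prec(N^{-1/2}),\qquad
\widehat\kappa_i:=\frac1{1+N^{-1}g_i^\top R_ig_i}=\kappa_i+O_\prec(N^{-1/2}).
\end{equation}
The Sherman--Morrison formula reads
\begin{equation}\label{eq:SM}
R=R_i-N^{-1}\widehat\kappa_i\,R_ig_ig_i^\top R_i,\qquad Rg_i=\widehat\kappa_iR_ig_i .
\end{equation}
If $w$ is independent of $\omega_i$ and $\|w\|\prec1$, then $w^\top f_i^j\prec1$. Therefore, uniformly over unit vectors $u,u'$,
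\[
u^\top(I+z\,\E R)u'=\frac1N\sum_i\E\big[\widehat\kappa_i\,u^\top R_ig_i\,g_i^\top u'\big]
=u^\top(\E R)\,\widehat\Sigma\,u'+O_\prec(N^{-1/2}),\qquad \widehat\Sigma=\frac1N\sum_i\kappa_i\Sigma_i .
\]
Since $\Im\kappa_i\le0$, we have $\|(\widehat\Sigma-z)^{-1}\|\le1/\eta$. Thus $\E R=(\widehat\Sigma-z)^{-1}+o(1)$.

The functions $N^{-1}\E\Tr H^jR$, for $j=0,1$, are Stieltjes transforms of measures on $[0,\infty)$ with bounded mass. By \eqref{eq:norm}, their mass outside a fixed interval $[0,C]$ tends to zero. Take any subsequence along which they converge, with limits $\psi_0,\psi_1$. Define $T_{jk},\kappa,a,b,\chi$ from these limits by \eqref{eq:fp}. As $Q$ has bounded rank, Assumption \ref{as:G}(c) gives
\begin{equation}\label{eq:tau}
|\tau_i^{jk}-T_{jk}(s_i,z)|\le o(1)\,(1+|s_i|)^C,\qquad \max_i|\kappa_i-\kappa(s_i,z)|\to0 .
\end{equation}
Hence $\widehat\Sigma-z=\cH(z)+o(1)$. This gives the bound on $\cH(z)^{-1}$, and $\E R=\cH(z)^{-1}+o(1)$. The matrix $\cH(z)^{-1}$ differs from $\Pi(H,z)$ by a bounded matrix of bounded rank, so taking traces shows that $(\psi_0,\psi_1)$ solves \eqref{eq:fp}. By uniqueness, the whole sequence converges. Finally, $U^\top\Pi(H,z)U\to M^\circ(z)$, and the algebra of \eqref{eq:wood} gives $U^\top\cH(z)^{-1}U\to M^\circ\langle\chi\sQ\rangle$. This is the first block of $M^\sharp$.

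\emph{The vectors $\xi_j$.} Let $w$ be independent of $\omega_i$, with $\|w\|\prec1$. By \eqref{eq:quad} and \eqref{eq:SM},
\[
(f_i^j)^\top Rw=\big(f_i^j-\kappa_i\tau_i^{j0}g_i\big)^\top R_iw+O_\prec(N^{-1/2}),
\]
and the first term on the right has mean zero. Taking $w=u$ and averaging over $i$ gives $\E\,\xi_j^\top Ru\to0$. Taking $w=\xi_k-f_i^k/N$ gives
\[
\E\,\xi_j^\top R\,\xi_k=\frac1{N^2}\sum_i\E\,(f_i^j)^\top Rf_i^k+o(1)
=\frac1N\sum_i\big(\tau_i^{jk}-\kappa_i\tau_i^{j0}\tau_i^{0k}\big)+o(1).
\]
This converges to $\Xi_{jk}$ by \eqref{eq:tau} and Assumption \ref{as:G}(a).
\end{proof}

\subsection{Behavior outside the support}

\begin{lemma}\label{lem:supp}
Write $d(z)=\dist(z,\supp\mu^+)$.
\begin{enumerate}
\item For each $s$ in the support of the label law, $\kappa(s,\cdot)$ extends analytically to $\C\setminus\supp\mu^+$, with $|\kappa(s,z)|\le1+C/d(z)$. At real points it is real and has nonpositive derivative. The functions $a,b,\chi$ extend in the same way.
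\item For each $\lambda\ge0$, $\Pi(\lambda,\cdot)$ is the Stieltjes transform of a probability measure $\varpi_\lambda$. If $\lambda\in\supp\mu$, then $|a(z)\lambda+b(z)-z|\ge d(z)$.
\item For real $x\notin\supp\mu^+$, the equation $x=a(x)\lambda+b(x)$ has at most one solution $\lambda$, and this solution is not in $\supp\mu$. For $\lambda\geq 0$, the mass $\varpi_\lambda(\{x\})$ equals $(1-a'(x)\lambda-b'(x))^{-1}\in(0,1]$ if $\lambda$ is this solution, and is zero otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:denom}, the functions $-\kappa(s,z)/z$ and $\Pi(\lambda,z)$ map $\C^+$ to $\C^+$. Both are asymptotic to $-1/z$ as $z\to i\infty$. So they are Stieltjes transforms of probability measures $\tilde\varpi_s$ and $\varpi_\lambda$, which are weakly continuous in $s$ and $\lambda$. From \eqref{eq:fp},
\[
1-\E\kappa=\E[\kappa T_{00}]=a\psi_1+b\psi_0=\gamma+z\psi_0 .
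\]
Hence $\E\,\tilde\varpi_s=\gamma\mu^++(1-\gamma)\delta_0$. Also $\int\varpi_\lambda\,\mu(d\lambda)=\mu^+$. Thus $\tilde\varpi_s$ is supported in $\supp\mu^+\cup\{0\}$ for almost every $s$, and $\varpi_\lambda$ is supported in $\supp\mu^+$ for $\mu$-almost every $\lambda$. By weak continuity, this holds at all points of the respective supports. This gives (b). Part (a) follows from
\[
\kappa(s,z)=1-\int\frac{y}{y-z}\,\tilde\varpi_s(dy),
\]
to which an atom at zero does not contribute. By (b), the affine function $\lambda\mapsto a(x)\lambda+b(x)-x$ does not vanish on $\supp\mu$. This gives the first claim of (c). The second is the computation of a residue of $\Pi(\lambda,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(b)]
Let $w=\cH(x)u$ and $z=x+i\eta$, with $\eta\in(0,1)$ rational. By Lemma \ref{lem:supp}(a), $\|\cH(z)-\cH(x)\|\le C\eta$. So, for large $n$,
\[
\|\cH(z)^{-1}w\|=\big\|u+\cH(z)^{-1}(\cH(x)-\cH(z))u\big\|\le C,
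\]
with $C$ independent of $\eta$. Furthermore,
\[
|v^\top w|^2\le\|(G^\top G-z)v\|^2\,\|R(z)w\|^2=(\eta+o(1))^2\,\eta^{-1}\Im\big(w^\top R(z)w\big).
\]
Lemma \ref{lem:DE} now gives $\limsup|v^\top w|^2\le C\eta$. Let $\eta\to0$.
\end{proof}

\section{Analysis of spiked eigenstructure}\label{app:spike}

Assume now that $(H,U)$ is observable, and fix a real $x\notin\supp\mu^+$. Let $\tilde G$ be defined like $G$, from independent vectors $\tilde g_i\sim\cN(0,\Sigma_i)$. It satisfies Assumption \ref{as:G} with $p=0$ and the same limits.

\subsection{Gaussian rows}

\begin{lemma}\label{lem:gauss}
Almost surely, $(\tilde G^\top\tilde G,U)$ satisfies \eqref{eq:obs} at $x$, for a suitable coupling of the models with different $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: a model without spikes.} Let $H_*$ be obtained from $H$ by moving each eigenvalue to a nearest point of $\supp\mu$. Its eigenvalue distribution still converges to $\mu$. Let $A=\diag(A_{00}(s_i))$ and $B=\diag(B_{00}(s_i))$, and let $Z_1,Z_2\in\R^{N\times n}$ be independent standard Gaussian matrices. Put
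\[
G_*=N^{-1/2}\big(A^{1/2}Z_1H_*^{1/2}+B^{1/2}Z_2\big).
\]
By Lemma \ref{lem:DE}, the eigenvalue distribution of $G_*^\top G_*$ converges to $\mu^+$.

By rotational invariance, we may take $H_*$ diagonal when studying this spectrum. Consider the diagonal matrices $I_N\oplus0$, $A^{1/2}\oplus0$, $B^{1/2}\oplus0$ and $0\oplus H_*^{1/2}$ of size $N+n$. Their joint eigenvalue distribution converges, and every joint eigenvalue lies in the support of the limit. So they converge strongly. Realize $Z_1,Z_2$ as rescaled off-diagonal blocks of GOE matrices, and fix $\lambda_*\in\supp\mu^+$. Then $\lambda_*I_N\oplus G_*^\top G_*$ is a self-adjoint polynomial in all these matrices, with convergent coefficients. By Proposition \ref{prop:strong}, the spectrum of $G_*^\top G_*$ eventually lies in any fixed neighborhood of $\supp\mu^+$.

Now let $H_\circ$ be obtained from $H$ by moving only the eigenvalues at distance more than $\eps$ from $\supp\mu$. Define $G_\circ$ like $G_*$, with $H_\circ$ in place of $H_*$. Eventually $\|G_\circ-G_*\|\le C\sqrt\eps$. We fix $\eps$ so small that $R_\circ(z)=(G_\circ^\top G_\circ-z)^{-1}$ is almost surely bounded near $z=x$ for large $n$.

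Let the columns of $J$ be an orthonormal basis for the span of the moved eigenvectors and the columns of $U$. By Lemma \ref{lem:count}, their number is bounded. Put $\cH_\circ(z)=a(z)H_\circ+b(z)-z$. Lemma \ref{lem:DE}, applied to $G_\circ$, gives $J^\top\cH_\circ(z)R_\circ(z)J=I+o(1)$ at $z=x+i\eta$. The left side is uniformly Lipschitz near $x$, so letting $\eta\to0$ gives
\begin{equation}\label{eq:JJ}
J^\top\cH_\circ(x)R_\circ(x)J=I+o(1).
\end{equation}

\emph{Step 2: coupling.} Let $P=I-JJ^\top$ and $\Sigma_i^\circ=A_{00}(s_i)H_\circ+B_{00}(s_i)I$. Since $PHP=PH_\circ P$ and $PQP=0$, we have $\|P\Sigma_iP-P\Sigma_i^\circ P\|\le\eps_n$. Couple the projected rows of $\tilde G$ and $G_\circ$ by applying $(P\Sigma_iP)^{1/2}$ and $(P\Sigma_i^\circ P)^{1/2}$ to the same standard Gaussian vector. Complete each row according to its conditional law. The two square roots differ by at most $\sqrt{\eps_n}$ in norm, so \eqref{eq:norm} gives
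\begin{equation}\label{eq:couple}
\tilde GP=G_\circ P+o(1)\quad\text{a.s.}
\end{equation}

\emph{Step 3: decomposition of deterministic vectors.} We claim that every bounded deterministic $w\in\R^n$ can be written as
\begin{equation}\label{eq:surj}
w=\cH(x)u+U\mathsf u,\qquad\text{with $u$ and $\mathsf u$ deterministic and bounded.}
\end{equation}
Let $S=a(x)H+b(x)-x$. By Lemma \ref{lem:supp}(b), either $S$ is a fixed nonzero multiple of $I$, or $S=a(x)(H-\lambda)$ with $a(x)\ne0$ and $\lambda\notin\supp\mu$. In both cases $S^2+UU^\top$ has a bounded inverse, by observability in the second case. With $w'=(S^2+UU^\top)^{-1}w$, we may take $u=Sw'$ and $\mathsf u=U^\top w'-\chi(x)\sQ U^\top u$.

\emph{Step 4: conclusion.} Suppose that, along a subsequence, there are unit vectors $v$ with $(\tilde G^\top\tilde G-x)v\to0$ and $U^\top v\to0$. Apply \eqref{eq:surj} and Theorem \ref{thm:general}(b) to the columns of $J$ and of $\cH_\circ(x)J$. This gives
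\[
J^\top v\to0,\qquad J^\top\cH_\circ(x)v\to0 .
\]
So $v=Pv+o(1)$, and \eqref{eq:couple} yields $P(G_\circ^\top G_\circ-x)v\to0$. Hence $v=R_\circ(x)J\mathsf c+o(1)$, where $\mathsf c=J^\top(G_\circ^\top G_\circ-x)v$ is bounded. By \eqref{eq:JJ}, $\mathsf c=J^\top\cH_\circ(x)v+o(1)\to0$. Then $v\to0$, a contradiction.
\end{proof}

\subsection{Comparison of eigenvalue counts}

\begin{lemma}\label{lem:compare}
Let $d=\frac12\min(1,\dist(x,\supp\mu^+))$. There is a constant $C_x$ such that every real $\phi\in C_c^\infty(x-d,x+d)$ satisfies
\[
\limsup_{n\to\infty}\big|\E\Tr\phi(G^\top G)-\E\Tr\phi(\tilde G^\top\tilde G)\big|\le C_x\|\phi\|_{L^1}.
\]
\end{lemma}

\begin{proof}
Let $E_n(z)=\E\Tr(G^\top G-z)^{-1}-\E\Tr(\tilde G^\top\tilde G-z)^{-1}$. We first show that, for $|\Re z-x|\le d$ and $0<\eta=\Im z\le1$,
\begin{equation}\label{eq:En}
\sup_n|E_n(z)|\le C\eta^{-7},\qquad\limsup_{n\to\infty}|E_n(z)|\le C_x,
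\end{equation}
with constants independent of $z$.

Take $\tilde G$ independent of $G$, and replace $g_i$ by $\tilde g_i$ one index at a time. At step $i$, let $R_i$ be the resolvent formed from the other $N-1$ rows. For $g\in\{g_i,\tilde g_i\}$ and $l=1,2$, put
\[
\Gamma_l=N^{-1}g^\top R_i^lg,\qquad\bar\Gamma_l=N^{-1}\Tr\Sigma_iR_i^l,\qquad\Delta_l=\Gamma_l-\bar\Gamma_l,\qquad t_l=N^{-1}\|R_i^l\|_F^2 .
\]
Let $\widehat\kappa=(1+\Gamma_1)^{-1}$ and $\bar\kappa=(1+\bar\Gamma_1)^{-1}$. By \eqref{eq:SM}, inserting the row $g$ changes the trace of the resolvent by $-\widehat\kappa\Gamma_2$. We have
\[
\widehat\kappa=\bar\kappa-\bar\kappa\widehat\kappa\Delta_1=\bar\kappa-\bar\kappa^2\Delta_1+\bar\kappa^2\widehat\kappa\Delta_1^2 .
\]
Since $\E_g\Delta_l=0$, it follows that
\[
\E_g[\widehat\kappa\Gamma_2]=\bar\kappa\bar\Gamma_2+\E_g\big[\bar\Gamma_2\bar\kappa^2\widehat\kappa\Delta_1^2-\bar\kappa\widehat\kappa\Delta_1\Delta_2\big].
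\]
The first term is the same for both choices of $g$. By \eqref{eq:HW}, $\E_g|\Delta_l|^4\le C(t_l/N)^2$. Also $|\bar\Gamma_2|\le Ct_1$. So the second term is at most
\begin{equation}\label{eq:rem}
\frac CN\,\big(\E_g|\widehat\kappa|^2\big)^{1/2}\Big(|\bar\kappa|^2t_1^2+|\bar\kappa|\sqrt{t_1t_2}\Big)
\end{equation}
in absolute value. The deterministic bounds $|\widehat\kappa|,|\bar\kappa|\le|z|/\eta$ and $t_l\le C\eta^{-2l}$ give the first part of \eqref{eq:En}.

For the second part, fix $z$ and any sequence of indices $i=i_n$. The matrix with mixed rows at step $i_n$ satisfies Assumption \ref{as:G} with the same limits. By Lemma \ref{lem:DE}, \eqref{eq:quad} and \eqref{eq:tau}, in probability,
\[
t_l\to\gamma\int|\lambda-z|^{-2l}\mu^+(d\lambda)\le\gamma d^{-2l},\qquad
\widehat\kappa-\kappa(s_i,z)\to0,\qquad\bar\kappa-\kappa(s_i,z)\to0 .
\]
Lemma \ref{lem:supp}(a) gives $|\kappa(s_i,z)|\le1+C/d$. By bounded convergence, the expectation of \eqref{eq:rem} is at most $(C_x+o(1))/N$. This is uniform in $i$, because the sequence $i_n$ was arbitrary. Summing over $i$ proves \eqref{eq:En}.

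We pass to $\phi$ by an almost analytic extension, in the spirit of \cite{HT}. Let
\[
\mathcal J(\eta)=\int\sum_{k=0}^7\frac{(i\eta)^k}{k!}\phi^{(k)}(t)\,E_n(t+i\eta)\,dt .
\]
Using $\partial_\eta E_n=i\partial_tE_n$ and integrating by parts, we get
\[
\mathcal J'(\eta)=-i\,\frac{(i\eta)^7}{7!}\int\phi^{(8)}(t)E_n(t+i\eta)\,dt .
\]
So $|\mathcal J'|\le C_\phi$, uniformly in $n$. For fixed $n$, the function $E_n$ is the Stieltjes transform of a finite signed measure. As $\eta\to0$, the terms of $\mathcal J$ with $k\ge1$ are $O(\eta\log(1/\eta))$, and Stieltjes inversion shows that $\pi^{-1}\Im\mathcal J(\eta)$ tends to the difference in the lemma. This difference is therefore at most $|\mathcal J(\eta)|+C_\phi\eta$ in absolute value, for every $\eta\in(0,1]$. By \eqref{eq:En} and the reverse Fatou lemma, $\limsup_n|\mathcal J(\eta)|\le C_x\|\phi\|_{L^1}+C_\phi\eta$. Let $\eta\to0$.
\end{proof}

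\begin{proof}[Proof of Theorem \ref{thm:general}(c)]
The pairs $(G^\top G,U)$ and $(\tilde G^\top\tilde G,U)$ have the same limit. Let $k$ be the rank of the atom at $x$ of its matrix-valued measure. Let $\Delta(G)$ be the $(k+1)$-th smallest of the numbers $\min(|\lambda_j(G^\top G)-x|,1)$. The map $t\mapsto\min(|t^2-x|,1)$ is Lipschitz, and singular values are $1$-Lipschitz in $G$. So $\Delta(G)$ and $\Delta(\tilde G)$ are $CN^{-1/2}$-Lipschitz functions of standard Gaussian vectors.

By Lemmas \ref{lem:gauss} and \ref{lem:count}, for all small $\eps>0$ we have $\P(\Delta(\tilde G)\ge4\eps)\ge1/2$ for large $n$. Gaussian concentration then gives $\P(\Delta(\tilde G)<3\eps)\le e^{-c_\eps N}$. Take a smooth function $0\le\phi\le1$ that equals one on $[x-2\eps,x+2\eps]$ and is supported in $(x-3\eps,x+3\eps)$. Then $\E\Tr\phi(\tilde G^\top\tilde G)\le k+o(1)$. If also $3\eps<d$ and $6C_x\eps<1/2$, Lemma \ref{lem:compare} gives $\E\Tr\phi(G^\top G)\le k+1/2$ for large $n$. By Markov's inequality,
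\[
\P(\Delta(G)\le2\eps)\le\frac{k+1/2}{k+1}<1 .
\]
A second application of concentration gives $\P(\Delta(G)\le\eps)\le e^{-c_\eps N}$ for large $n$.

Thus almost surely $G^\top G$ eventually has at most $k$ eigenvalues in $(x-\eps,x+\eps)$. By Lemma \ref{lem:count}, condition \eqref{eq:obs} holds at $x$. It also holds at every other point of this interval, since the $k$ eigenvalues converge to $x$. Countably many such intervals cover $\R\setminus\supp\mu^+$.
\end{proof}

\section{Proofs for propagation of outliers in deep NNs}\label{app:NN}

\subsection{Covariances and entrywise squares}

Let $\|S\|_\row\le\|S\|$ be the largest Euclidean norm of a row of $S$. For symmetric matrices, the Schur test and Cauchy--Schwarz give $\|S\odot S'\|\le\|S\|_\row\|S'\|_\row$. Hence, for bounded symmetric $S,S'$,
\begin{equation}\label{eq:row}
\|(S-S')_\off\|_\row\to0\quad\Longrightarrow\quad \|(S-S')_\off\|_{\max}\to0\ \text{ and }\ S_\off^{\odot2}=(S')_\off^{\odot2}+o(1).
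\end{equation}
Note also that $\|uv^\top\|_\row=\|u\|_\infty\|v\|$.

\begin{lemma}\label{lem:hermite}
Let $H\succeq0$, $\|H\|\le C$ and $\|H-qI\|_{\max}\le\eps\le q/2$. Let $\omega$ be standard Gaussian, and put $\zeta_\alpha=(q/H_{\alpha\alpha})^{1/2}(H^{1/2}\omega)_\alpha$. Let $F,\tilde F$ have norm at most $C$ in $L^2(\cN(0,q))$, with coefficients $F^{[k]},\tilde F^{[k]}$ in the orthonormal Hermite basis. Suppose that $\phi_\alpha$ and $\tilde\phi_\alpha$ are within $\eps$ of $F$ and $\tilde F$ in this space, for all $\alpha$. Then the matrix with entries $\Cov(\phi_\alpha(\zeta_\alpha),\tilde\phi_\beta(\zeta_\beta))$ is within $O(\eps)$, in operator norm, of
\[
\frac{F^{[1]}\tilde F^{[1]}}{q}\,(H-qI)+\Cov(F,\tilde F)\,I+\frac{F^{[2]}\tilde F^{[2]}}{q^2}\,H_\off^{\odot2}.
\]
\end{lemma}

\begin{proof}
Let $S$ be the off-diagonal part of the correlation matrix of $H$. Then $\|S-(H/q-I)\|$, $\|S^{\odot2}-H_\off^{\odot2}/q^2\|$ and $\|S\|_{\max}$ are $O(\eps)$, and $\|S^{\odot2}\|\le\|S\|^2=O(1)$. The diagonal entries of the covariance matrix are $\Cov(F,\tilde F)+O(\eps)$. By Mehler's formula, its off-diagonal entries are
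\begin{equation}\label{eq:mehler}
\sum_{k\ge1}\phi_\alpha^{[k]}\,\tilde\phi_\beta^{[k]}\,S_{\alpha\beta}^k .
\end{equation}
For $k=1,2$, the $k$-th term is $S^{\odot k}$ multiplied on the two sides by diagonal matrices within $\eps$ of $F^{[k]}I$ and $\tilde F^{[k]}I$. The sum over $k\ge3$ is $O(|S_{\alpha\beta}|^3)$. Its absolute row and column sums are therefore $O(\|S\|_{\max}\|S\|^2)=O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:square}
Let $G$ be as in Assumption \ref{as:G}(b), with $n\asymp N$. Put $\bar\Sigma=\E G^\top G$ and $\Omega_{\alpha\beta}=N^{-1}\sum_i\Var(g_{i\alpha}g_{i\beta})$. Then
\[
\|G^\top G-\bar\Sigma\|_{\max}\prec N^{-1/2},\qquad
\big\|(G^\top G)_\off^{\odot2}-\bar\Sigma_\off^{\odot2}-N^{-1}\Omega\big\|\prec N^{-1/2}.
\]
\end{lemma}

\begin{proof}
The variables $g_{i\alpha}$ have uniformly bounded moments of each order, and they are independent across $i$. This gives the first bound, as well as $\|g_i\|_\infty\prec1$.

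Let $\Delta_i=(g_ig_i^\top-\Sigma_i)_\off$ and $S_i=\bar\Sigma_\off+N^{-1}\sum_{l\le i}\Delta_l$. Then $S_N=(G^\top G)_\off$, and $\|S_i\|\prec1$ by \eqref{eq:norm}. We have
\[
S_N^{\odot2}=\bar\Sigma_\off^{\odot2}+\frac2N\sum_iS_{i-1}\odot\Delta_i+\frac1{N^2}\sum_i\Delta_i^{\odot2}.
\]
The matrix $S_{i-1}\odot\Delta_i$ equals $\diag(g_i)S_{i-1}\diag(g_i)$ minus its expectation over $g_i$. These are martingale differences of norm $O_\prec(1)$. By \eqref{eq:mart} and $\|\cdot\|\le\|\cdot\|_{S_k}\le n^{1/k}\|\cdot\|$, the middle term has norm $O_\prec(N^{-1/2})$. By independence, the off-diagonal entries of the last term are $\Omega_{\alpha\beta}/N+O_\prec(N^{-3/2})$. The resulting error has Frobenius norm $O_\prec(N^{-1/2})$. The diagonal part of $\Omega/N$ has norm $O(1/N)$.
\end{proof}

\subsection{Analysis of one layer}

\begin{lemma}\label{lem:layer}
Let $K=X^\top X$ be deterministic and admissible, with profile $\cP$ and test matrix $U$. Let $K^+$ be the CK after one layer of width $N$ with parameters $(\sigma,\beta,\gamma)$. Then $K^+$ is almost surely admissible with profile $\cP^+$ and a test matrix $U^+=[U,\xi_1,\dots,\xi_4]$.
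\end{lemma}

\begin{proof}
\emph{Step 1: the bias.} The rows of the pre-activation matrix are i.i.d.\ $\cN(0,K+\beta^2\one\one^\top)$. If $\beta>0$ and $\bar c_n=c_n+\beta^2$, then
\[
K+\beta^2\one\one^\top=\bar c_n\Big(\one+\frac{c_n}{\bar c_n}\delta\Big)\Big(\one+\frac{c_n}{\bar c_n}\delta\Big)^\top+H+\frac{c_n\beta^2}{\bar c_n}\,\delta\delta^\top .
\]
We have $\|\delta\odot\delta\|\le\|\delta\delta^\top\|_\row\to0$. By Lemma \ref{lem:pert} and \eqref{eq:row}, this matrix is admissible with the profile given by Step 1 of the layer map. So we may assume $\beta=0$.

\emph{Step 2: conditioning.} Enlarging the probability space if necessary, write the $i$-th row of pre-activations as $s_i(\one+\delta)+H^{1/2}\omega_i$, with independent $s_i\sim\cN(0,c_n)$ and $\omega_i\sim\cN(0,I_n)$. The labels $s_i$ almost surely satisfy Assumption \ref{as:G}(a), and we condition on them. Define
\[
Y_i=\sigma\big(s_i(\one+\delta)+H^{1/2}\omega_i\big)-m(s_i;q_n)\one,\qquad
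Y=\frac{[Y_1,\dots,Y_N]^\top}{\sqrt N},\qquad \mathbf m=\frac{(m(s_i;q_n))_{i\le N}}{\sqrt N}.
\]
The new feature matrix is $\mathbf m\one^\top+Y$.

Let $g_i=Y_i-\E Y_i$, and let $f_i^j=w_j(s_i)g_i$ for $j=1,2,3$. Let $f_i^4$ be the centered version of $(\min(Y_{i\alpha}^2,\log^2n))_{\alpha\le n}$. All derivatives of positive order of $m(s;t)$, and all derivatives of $V(s;t)$ including $V$ itself, are bounded uniformly over $s\in\R$ and $t$ near $q$. This follows by differentiating the Gaussian densities in these integrals, since $\sigma$ is Lipschitz and $V=\frac12\E(\sigma(\zeta_1)-\sigma(\zeta_2))^2$ for independent $\zeta_1,\zeta_2\sim\cN(s,t)$. In particular $|w_j(s)|\le C(1+|s|)$, and Assumption \ref{as:G}(b) holds.

By Definition \ref{def:adm}(b), $\max_{i,\alpha}|s_i\delta_\alpha|\to0$. Define $\zeta_{i\alpha}$ from $\omega_i$ as in Lemma \ref{lem:hermite}. Then, uniformly in $i$ and $\alpha$,
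\[
|Y_{i\alpha}-F_0(s_i,\zeta_{i\alpha})|\le o(1)(1+|\zeta_{i\alpha}|),\qquad|F_0(s_i,\zeta_{i\alpha})|\le C(1+|\zeta_{i\alpha}|).
\]
So the truncation in $f_i^4$ is almost surely inactive for large $n$, and it changes each coordinate by $O(n^{-2})$ in $L^2$. Lemma \ref{lem:hermite} now gives Assumption \ref{as:G}(c) for $j,k\in\{0,4\}$, with the functions \eqref{eq:AB} and a uniform $o(1)$ error. The other cases follow on multiplying by $w_j(s_i)$.

By Theorem \ref{thm:general}(a,c), the pair $(G^\top G,U^+)$ is observable with limit $(\mu^+,M^\sharp)$. Each coordinate of $\xi_j$ is centered and $(\log n)^CN^{-1/2}$-Lipschitz, so $\|\xi_j\|_\infty\prec N^{-1/2}$.

\emph{Step 3: the low-rank terms.} Since $\partial_tm=\frac12\partial_s^2m$, Taylor expansion gives
\begin{align*}
\E Y_{i\alpha}&=m(s_i+s_i\delta_\alpha;q_n+h_\alpha)-m(s_i;q_n)\\
&=w_1(s_i)\delta_\alpha+w_2(s_i)h_\alpha+o(1)\big(|s_i\delta_\alpha|+|h_\alpha|\big),
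\end{align*}
uniformly in $i$ and $\alpha$. Put $\mathbf w_j=N^{-1/2}(w_j(s_i))_{i\le N}$. Then $G^\top\mathbf w_j=\xi_j$ and $\mathbf w_j^\top\mathbf w_k\to\E[w_jw_k]$. As $\|\delta\|$ and $\|h\|$ are bounded, estimating the error in Frobenius norm gives
\begin{equation}\label{eq:Y}
Y=G+\mathbf w_1\delta^\top+\mathbf w_2h^\top+o(1).
\end{equation}
Set $c_n^+=\|\mathbf m\|^2\to c^+$ and $q_n^+=N^{-1}\sum_iV(s_i;q_n)\to q^+$. We have $q^+>0$ because $\sigma$ is non-constant.

If $c^+>0$, let $\delta^+=Y^\top\mathbf m/c_n^+$. If $c^+=0$, then $c=0$, because Gaussian convolution is injective and so $m$ is not identically zero. In that case $s_i=0$ and $q_n=q$, so $\mathbf m=0$ and $q_n^+=q^+$, and we let $\delta^+=0$. In both cases,
\[
K^+=c_n^+(\one+\delta^+)(\one+\delta^+)^\top+H^+,\qquad H^+=Y^\top Y-c_n^+\delta^+(\delta^+)^\top .
\]
Here $H^+\succeq0$, since it is the Gram matrix of the columns of $Y$ projected onto $\mathbf m^\perp$. So Definition \ref{def:adm}(a) holds. By \eqref{eq:Y} and \eqref{eq:map},
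\begin{equation}\label{eq:Hplus}
\delta^+=Y^\top\mathbf w_3+o(1)=U^+\sd^++o(1),\qquad H^+=G^\top G+U^+\Theta(U^+)^\top+o(1).
\end{equation}
By Lemma \ref{lem:pert}, $(H^+,U^+)$ is observable with limit $(\mu^+,M^+)$. Splitting $Y=G+\E Y$ in the definition of $\delta^+$ also gives
\[
\|\delta^+\|_\infty\le C(\|\delta\|_\infty+\|h\|_\infty)+O_\prec(N^{-1/2}).
\]
Hence $\|\delta^+\|_\infty\log n\to0$.

\emph{Step 4: the diagonal.} For large $n$,
\[
(Y^\top Y)_{\alpha\alpha}=(\xi_4)_\alpha+\frac1N\sum_i\Big[V(s_i+s_i\delta_\alpha;q_n+h_\alpha)+(\E Y_{i\alpha})^2\Big]+O(n^{-2}).
\]
Expanding $V$, we find that $h_\alpha^+=H^+_{\alpha\alpha}-q_n^+$ satisfies, uniformly in $\alpha$,
\[
h_\alpha^+=(\xi_4)_\alpha+\E[sV'(s)]\,\delta_\alpha+\E[\partial_tV(s;q)]\,h_\alpha+o(1)\big(|\delta_\alpha|+|h_\alpha|+|\delta_\alpha^+|\big)+O(n^{-2}).
\]
Thus $h^+=U^+\sh^++o(1)$ and $\|h^+\|_\infty\log n\to0$.

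\emph{Step 5: the off-diagonal part.} The finite-rank term in \eqref{eq:Hplus} is, up to $o(1)$, a combination of outer products of $\delta,h,\xi_1,\xi_2,\delta^+$. These vectors are bounded, and their $\ell_\infty$ norms tend to zero. So $\|H^+-G^\top G\|_\row\to0$. Assumption \ref{as:G}(c) and the bound $\|H_\off^{\odot2}\|_\row\le\|H_\off\|_{\max}\|H\|$ give
\[
\big\|\bar\Sigma_\off-\E[m'(s)^2]\,H_\off\big\|_\row\to0 .
\]
For $\alpha\ne\beta$, Mehler's formula \eqref{eq:mehler} shows that $\Cov(g_{i\alpha},g_{i\beta})$ and $\Cov(g_{i\alpha}^2,g_{i\beta}^2)$ are $O(|H_{\alpha\beta}|)$. Hence $\Var(g_{i\alpha}g_{i\beta})=V(s_i)^2+o(1)$ uniformly, and
\[
N^{-1}\Omega=\gamma\,\E[V(s)^2]\,\one\one^\top/n+o(1).
\]
Lemma \ref{lem:square} and \eqref{eq:row} now give $\|H_\off^+\|_{\max}\to0$ and $(H_\off^+)^{\odot2}=U^+\sQ^+(U^+)^\top+o(1)$. This completes the verification of Definition \ref{def:adm}.
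\end{proof}

\subsection{Analysis of multiple layers}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Admissibility follows by applying Lemma \ref{lem:layer} at each layer, conditionally on the earlier ones. The rest of the argument is deterministic, and we drop the index $\ell$. Part (a) follows from Weyl's inequality and interlacing. By Lemma \ref{lem:count}, $M$ is meromorphic outside $\supp\mu$, with $\Res_xM=-\Lambda(\{x\})$. If $c=0$, then $K=H$, and (b) and (c) are contained in that lemma.

Suppose $c>0$, and put $u=(\one+\delta)/\sqrt n=U\se_0+o(1)$. Then $K=H+nc_nuu^\top$, and
\[
\det(K-z)=nc_n\det(H-z)\,\Phi_n(z),\qquad\Phi_n(z)=\frac1{nc_n}+u^\top(H-z)^{-1}u .
\]
The function $\se_0^\top M\se_0$ is the Stieltjes transform of a probability measure, so it does not vanish identically near $x$. For small $\eps$, it has no zero or pole in $0<|z-x|\le\eps$. By Lemma \ref{lem:count}, the eigenvalues of $H$ stay away from the circle $|z-x|=\eps$, and exactly $\rank\Lambda(\{x\})$ of them lie inside. On this circle, $U^\top(H-z)^{-1}U\to M$ and $\Phi_n\to\se_0^\top M\se_0$ uniformly. The argument principle gives (b). By the Sherman--Morrison formula,
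\[
U^\top(K-z)^{-1}U=U^\top(H-z)^{-1}U-\frac{U^\top(H-z)^{-1}uu^\top(H-z)^{-1}U}{\Phi_n(z)}\to\widehat M(z)
\]
uniformly on the circle. Integrating over it gives (c).
\end{proof}

\subsection{Signal-plus-noise input data}

\begin{proof}[Proof of Corollary \ref{cor:gmm}]
(a) Let $N=d_0$. Choose labels $s_i\in\R^r$ that satisfy Assumption \ref{as:G}(a) for $s\sim\cN(0,I_r)$. The $r$ vectors $N^{-1/2}(s_{ij})_{i\le N}$ are within $o(1)$ of an orthonormal family. Multiplying $X_0$ on the left by a deterministic orthogonal matrix changes neither $K_0$ nor the law of $Z$. So we may assume that this family is $p_1,\dots,p_r$.

Apply Theorem \ref{thm:general} with $G=Z$, $H=I$, $\sQ=0$ and $U=[\one/\sqrt n,y_1,\dots,y_r]$. The pair $(I,U)$ is observable. Take $f_i^j=s_{ij}g_i$ for $1\le j\le r$, and let $f_i^{r+1}$ be the centered truncated square of $g_i$, as in Lemma \ref{lem:layer}. Then $A_{jk}=D_{jk}=0$, and $(B_{jk}(s))$ is the covariance matrix of $(\zeta,s_1\zeta,\dots,s_r\zeta,\zeta^2-1)$ over $\zeta\sim\cN(0,1)$, where $s=(s_1,\dots,s_r)$. The solution of \eqref{eq:fp} has $\psi_0=\gamma_0\mathfrak m$, where $\mathfrak m$ is the Stieltjes transform of $\rho_{\gamma_0}^{\rm MP}$. It satisfies
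\begin{equation}\label{eq:MP}
z=\frac1{1+\gamma_0\mathfrak m}-\frac1{\mathfrak m}.
\end{equation}

Let $U_0=[U,\xi_1,\dots,\xi_{r+1}]$. Let $\mathsf y_j$ and $\mathsf z_j$ be the basis vectors that correspond to the columns $y_j$ and $\xi_j$. Since $Z^\top p_j=\xi_j+o(1)$,
\[
K_0=Z^\top Z+U_0\Theta_0U_0^\top+o(1),\qquad
\Theta_0=\sum_{j=1}^r\Big[\theta_j\big(\mathsf y_j\mathsf z_j^\top+\mathsf z_j\mathsf y_j^\top\big)+\theta_j^2\,\mathsf y_j\mathsf y_j^\top\Big].
\]
The diagonal of $K_0-Z^\top Z$ is $\sum_j(2\theta_j\,y_j\odot Z^\top p_j+\theta_j^2\,y_j\odot y_j)$. As $\|Z^\top p_j\|_\infty\prec n^{-1/2}$, this vector is $o(1)$ in $\ell_2$ and $o(1/\log n)$ in $\ell_\infty$. The diagonal of $Z^\top Z$ is $\one+\xi_{r+1}$, up to entrywise errors $O(n^{-2})$. Also $\|K_0-Z^\top Z\|_\row\to0$. By Lemmas \ref{lem:pert} and \ref{lem:square} and by \eqref{eq:row}, $K_0$ is admissible with
\begin{equation}\label{eq:P0}
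\begin{gathered}
c_0=0,\qquad q_0=1,\qquad\mu_0=\rho_{\gamma_0}^{\rm MP},\qquad\sd_0=0,\qquad\sh_0=\mathsf z_{r+1},\qquad\sQ_0=\gamma_0\,\se_0\se_0^\top,\\
M_0=\diag\Big(\mathfrak m\cdot\lim_{n}U^\top U,\ \ \frac{\gamma_0\mathfrak m}{1+\gamma_0\mathfrak m}I_r,\ \ 2\gamma_0\mathfrak m\Big)\langle\Theta_0\rangle .
\end{gathered}
\end{equation}

(b) If $\one^\top y_j/\sqrt n\to0$, the two coordinates $\mathsf y_j,\mathsf z_j$ form a diagonal block of $M_0$. A $2\times2$ inversion gives
\[
\mathsf y_j^\top M_0\,\mathsf y_j=\frac{\mathfrak m(1+\gamma_0\mathfrak m)}{1+(\gamma_0+\theta_j^2)\mathfrak m}.
\]
A pole outside $\supp\mu_0$ requires $\mathfrak m=-1/(\gamma_0+\theta_j^2)$. By \eqref{eq:MP}, it can occur only at $x_0\ge(1+\sqrt{\gamma_0})^2$. To the right of the support, $\mathfrak m$ increases from $-1/(\gamma_0+\sqrt{\gamma_0})$ to zero. So the pole is present if and only if $\theta_j>\gamma_0^{1/4}$. Differentiating \eqref{eq:MP} shows that its mass is $(\theta_j^4-\gamma_0)/(\theta_j^2(\theta_j^2+\gamma_0))$, in agreement with \cite{BGN}.

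By induction in \eqref{eq:map}, all of $\sd_\ell,\sh_\ell,\sQ_\ell$ and the matrices $\Theta$ vanish in these two coordinates. So they form a diagonal block of every $M_\ell$, on which $\widehat M_\ell=M_\ell$. The scalar measures $\Lambda_\ell^j=\mathsf y_j^\top\Lambda_\ell\,\mathsf y_j$ therefore satisfy
\[
\Lambda_\ell^j=\int\varpi_\lambda\,\Lambda_{\ell-1}^j(d\lambda),
\]
where $\varpi_\lambda$ is the measure of Lemma \ref{lem:supp} at layer $\ell$. By part (c) of that lemma, $\Lambda_\ell^j(\{x_\ell\})=\varphi_\ell\,\Lambda_{\ell-1}^j(\{x_{\ell-1}\})$ if $x_\ell\notin\supp\mu_\ell$ has a predecessor $x_{\ell-1}\geq0$ as in \eqref{eq:path}, and the mass is zero otherwise. Such a predecessor lies outside $\supp\mu_{\ell-1}$. Iterating this identity and applying Theorem \ref{thm:main}(c) proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
Here $c_\ell=0$ and $q_\ell=1$ for all $\ell$. Direct computation gives
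\[
V(0;t)=t,\qquad b_\sigma^2=m'(0)^2=\frac{\pi}{2(\pi-1)},\qquad w_2^2=\frac1{4(\pi-1)} .
\]
Since $\mu_\ell=\rho_\gamma^{\rm MP}\boxtimes\nu_{\ell-1}$, its upper edge $e_\ell$ satisfies $e_\ell\le(1+\sqrt\gamma)^2(b_\sigma^2e_{\ell-1}+1-b_\sigma^2)$. For $\gamma\le1/50$ we have $b_\sigma^2(1+\sqrt\gamma)^2<0.96$, so $e_\ell$ is bounded.

Letting $z\to\infty$ in \eqref{eq:sharp} gives, at each layer, $U^\top\xi_j\to0$ and $\|\xi_4\|^2\to\gamma\Var(\sigma(\zeta)^2)$. By \eqref{eq:map}, $h_\ell=h_{\ell-1}+\xi_4+o(1)$. Hence $\liminf\|h_\ell\|^2\ge\ell\gamma\Var(\sigma(\zeta)^2)$. At layer $\ell+1$, \eqref{eq:Y} gives $X_{\ell+1}^\top\mathbf w_2=\xi_2+w_2^2h_\ell+o(1)$, where $\xi_2^\top h_\ell\to0$ and $\|\mathbf w_2\|^2=w_2^2$. So $\lambda_{\max}(K_{\ell+1})\ge w_2^2\|h_\ell\|^2-o(1)$.
\end{proof}

\subsection{Activations without a second Hermite component}\label{app:sharp}

We first verify \eqref{eq:WWF}. For a centered and normalized activation with $c=0$ and $q=1$, we have $A_{00}=b_\sigma^2$ and $B_{00}=1-b_\sigma^2$. By the proof of Lemma \ref{lem:supp}, $\kappa(z)=-z\tilde m(z)$, where $\tilde m$ is the Stieltjes transform of $\tilde\mu=\gamma\mu^++(1-\gamma)\delta_0$. With $t=-1/(b_\sigma^2\lambda+1-b_\sigma^2)$, this gives
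\[
a(z)\lambda+b(z)-z=z\big(\tilde m(z)/t-1\big).
\]
So \eqref{eq:fp} is the Marchenko--Pastur equation.

Let $\lambda>0$ and $x\notin\supp\mu^+$. If $x=0$, then $\kappa(0)\ne0$ by Lemma \ref{lem:supp}(b), so $x\ne a(x)\lambda+b(x)$. If $x\ne0$, the equation $x=a(x)\lambda+b(x)$ is equivalent to $\tilde m(x)=t$, which forces $x>0$. In that case $1-a'(x)\lambda-b'(x)=-x\tilde m'(x)/t$. By \cite[Theorems 4.1 and 4.2]{SC}, at layer $k$ the function $\tilde m$ is a bijection from $\R\setminus\supp\tilde\mu$ onto
\[
\{t\ne0:\ -1/t\notin\supp\nu_{k-1},\ z_k'(t)>0\},
\]
with inverse $z_k$. This proves \eqref{eq:WWF} and the criterion stated before it.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By induction, it suffices to treat one layer of width $N$ with a deterministic input kernel $K$ satisfying (i) and (ii), and to show that the output $K^+=(X^+)^\top X^+$ satisfies them again. Put $h_\alpha=K_{\alpha\alpha}-1$ and $G=X^+-\E X^+$.

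By \eqref{eq:old}, $m(0;1)=\partial_tm(0;1)=0$. Hence
\[
\|\E X^+\|^2=\sum_\alpha m(0;1+h_\alpha)^2\le C\sum_\alpha h_\alpha^4 .
\]
The left side is zero if $\sigma$ is odd. In both cases of (ii), we get $K^+=G^\top G+o(1)$. By Lemma \ref{lem:hermite}, the vectors $g_i$ have covariance $b_\sigma^2K+(1-b_\sigma^2)I+o(1)$. Lemma \ref{lem:square} then gives $\|K^+-I\|_{\max}\to0$. Each $K^+_{\alpha\alpha}$ is an average of independent variables with bounded moments and mean $1+O(|h_\alpha|)$. So $|K^+_{\alpha\alpha}-1|\le C|h_\alpha|+O_\prec(N^{-1/2})$, and $K^+$ satisfies (ii).

Let $U=[v_1,\dots,v_r]$, or a single zero column if $r=0$. The pair $(K,U)$ is observable. Assumption \ref{as:G} holds with $H=K$, $s=0$, $\sQ=0$ and $p=0$. By Theorem \ref{thm:general}, $(K^+,U)$ is observable, with matrix-valued measure $\diag(\varpi_{\lambda_1},\dots,\varpi_{\lambda_r})$. Now apply Lemmas \ref{lem:count} and \ref{lem:supp}(c). They show that $K^+$ has exactly one outlier for each path $(\lambda_i,x)$, and no others. The corresponding eigenvector satisfies $|\widehat v^\top v_i|^2\to\varphi_1$. The endpoints $x$ are positive and distinct, and by \eqref{eq:WWF} there is at most one for each $i$. So $K^+$ satisfies (i).

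For such a path, $\cH(x)=a(x)(K-\lambda_i)$, and $a(x)\ne0$ by Lemma \ref{lem:supp}(b). This matrix has a bounded inverse on $v_i^\perp$. So $u-(v_i^\top u)v_i=\cH(x)u'$ for a bounded vector $u'$, and Theorem \ref{thm:general}(b) gives
\[
\widehat v^\top u=(v_i^\top u)(\widehat v^\top v_i)+o(1).
\]
Iterating over the layers proves the alignment formula.

Finally, let $K_0=(1+\theta n^{-1/4})I$, so that $r=0$ and $\mu_0=\delta_1$. Put $\eta_4=\E[(\zeta^4-6\zeta^2+3)\sigma(\zeta)]$. The heat equation gives $m(0;1+h)=\eta_4h^2/8+O(|h|^3)$, so $\|\E X_1\|\to\theta^2|\eta_4|/8$. By \eqref{eq:norm}, $\limsup\|X_1-\E X_1\|\le C$, with $C$ independent of $\theta$. The measure $\mu_1$ does not depend on $\theta$ either. So if $\eta_4\ne0$ and $\theta$ is large, $K_1$ has an outlier although $K_0$ has none.
\end{proof}

\end{document}
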